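# A short proof of facet inheritance for the double traveling salesman problem with multiple stacks of infinite capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbato, Grappe, Lacroix and Wolfler Calvo proved that, for at least five items and at least two stacks of infinite capacity, each facet of the precedence ATSP polytope yields two facets of the polytope of the double TSP with multiple stacks. We give a short self-contained proof, based on one identity for the exchange of two consecutive items. It uses no dimension formula, no induction on the number of items and no enumeration, and it applies as soon as there are two items.

*MSC:* 90C27, 90C57

*Keywords:* Traveling salesman problem, Multiple stacks, Precedence variables, Facets

This paper concerns the facial structure of the *double TSP with multiple stacks*. A vehicle collects $n$ items along a Hamiltonian circuit of a first city, then distributes them along a Hamiltonian circuit of a second city. In between, the items are kept in $s$ last-in-first-out stacks, so that two items sharing a stack are delivered in the order opposite to that of their collection. Unless stated otherwise, the stacks have infinite capacity.

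The problem is due to Petersen and Madsen [1]. Borne, Grappe and Lacroix [2] study its polytope in the space of arc variables. Barbato, Grappe, Lacroix and Wolfler Calvo [3] add precedence variables, and pursue a set covering approach in [4]. With these variables, a single circuit is described by the precedence version of the asymmetric TSP polytope, called the *PATSP polytope*. The main theorem of [3], Theorem 3.2 there, says that for $n\ge5$ and $s\ge2$ a facet-defining inequality of this polytope remains facet-defining for the double TSP, whether it is imposed on the pickup or on the delivery circuit.

The only proof we know of is that of [3], which builds an affine basis of the face. A first induction gives the dimension of the PATSP polytope. A second one gives the dimension of the set of delivery circuits compatible with a fixed pickup circuit. Both start from cases checked by enumeration. With two stacks, the second dimension is three less than the first, and two case analyses are needed to complete the basis.

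Here we use all the circuits of the facet together, and compute neither dimension. Section 1 fixes the terminology. In Section 2, we derive the theorem, for all $n\ge2$ and $s\ge2$, from a single proposition on the PATSP polytope. Section 3 comments on finite capacities. The proposition is proved in the Appendix. No result from the cited papers is used in the proofs.

## 1. Definitions

Our notation follows [3]. Let $n\ge2$, and let $G_n$ be the complete digraph on $V=\{0,\dots,n\}$. Vertex $0$ is the depot, and $1,\dots,n$ are the *items*. By a *circuit* we always mean a Hamiltonian circuit of $G_n$, written $C=0,v_1,\dots,v_n,0$. Its *reverse* is $\overleftarrow{C}=0,v_n,\dots,v_1,0$.

We identify $C$ with its *characteristic point*, the 0/1 vector $(x,y)=(\chi^C,\gamma^C)$ defined as follows. For distinct vertices $i,j$, we have $\chi^C_{ij}=1$ exactly when $(i,j)$ is an arc of $C$. For distinct items $i,j$, we have $\gamma^C_{ij}=1$ exactly when $i$ comes before $j$ in $C$. Accordingly, $f(C)$ stands for $f(\chi^C,\gamma^C)$. Reversal permutes the coordinates:

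$$\chi^{\overleftarrow{C}}_{ij}=\chi^C_{ji},\qquad \gamma^{\overleftarrow{C}}_{ij}=\gamma^C_{ji}. \tag{1}$$

The polytope $PATSP_n$ is the convex hull of the circuits. Its dimension is positive, so each of its facets contains a circuit.

A couple of circuits $(C_1,C_2)$ is *$s$-consistent* if the items can be split into $s$ classes, possibly empty, each of which appears in the same order in $C_1$ and in $\overleftarrow{C_2}$. This condition is symmetric in $C_1$ and $C_2$. The polytope $DTSPMS_{n,s}$ is the convex hull of the $s$-consistent couples, with coordinates $(x^P,y^P,x^D,y^D)$. It is contained in $PATSP_n\times PATSP_n$.

A *relocation* of $C$ is a circuit obtained by removing one item from $v_1,\dots,v_n$ and inserting it back at any position. In particular, $C$ is a relocation of itself. Putting the relocated item in one class and all the other items in a second class gives the following.

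**Remark 1.1.** If $s\ge2$ and $C'$ is a relocation of $C$, then $(C,\overleftarrow{C'})$ is $s$-consistent.

A facet $F$ of a polytope $Q$, together with any point of $Q\setminus F$, affinely spans $Q$. We use this fact in the form below.

**Remark 1.2.** If an affine function vanishes on a facet $F$ of a polytope $Q$, then its set of zeros in $Q$ is either $F$ or $Q$.

## 2. Facets inherited from the PATSP polytope

The theorem rests on the next proposition: a linear function which is not constant on the PATSP polytope can be changed by relocating a single item in some circuit of any prescribed facet.

**Proposition 2.1.** *Let $n\ge2$, let $F$ be a facet of $PATSP_n$, and let $g(x,y)=\alpha x+\beta y$. Suppose that $g(C')=g(C)$ for every circuit $C\in F$ and every relocation $C'$ of $C$. Then $g$ is constant on $PATSP_n$.*

The idea is that the change in $g$ caused by exchanging two given items, when they are consecutive, is the value of another linear function, and that this function vanishes on $F$. Remark 1.2 can then be applied to it. The complete proof is in the Appendix.

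For $n\ge5$, the following statement is Theorem 3.2 of [3].

**Theorem 2.2.** *Let $n\ge2$ and $s\ge2$, and let $ax+by\ge c$ be facet-defining for $PATSP_n$. Then both $ax^P+by^P\ge c$ and $ax^D+by^D\ge c$ are facet-defining for $DTSPMS_{n,s}$.*

**Proof.** As consistency is symmetric, we only treat the first inequality. Write $Q=PATSP_n$ and $d=\dim(Q)$, and let $F$ be the facet of $Q$ defined by $ax+by\ge c$. Since $DTSPMS_{n,s}\subseteq Q\times Q$, the inequality $ax^P+by^P\ge c$ is valid and defines the face

$$\mathcal F=DTSPMS_{n,s}\cap(F\times Q).$$

For a circuit $C\notin F$, the couple $(C,\overleftarrow{C})$ is $s$-consistent and lies outside $\mathcal F$. Hence

$$\dim(\mathcal F)<\dim(DTSPMS_{n,s})\le 2d. \tag{2}$$

The product $F\times Q$ has dimension $2d-1$. It is therefore enough to show that every linear equation satisfied by $\mathcal F$ is satisfied by $F\times Q$.

Let $f(x^P,y^P)+g(x^D,y^D)=e$ be such an equation. By Remark 1.1,

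$$g(\overleftarrow{C'})=e-f(C)=g(\overleftarrow{C}) \tag{3}$$

for every circuit $C\in F$ and every relocation $C'$ of $C$. By (1), the map $C\mapsto g(\overleftarrow{C})$ is a linear function of the characteristic point of $C$. By (3), Proposition 2.1 applies to it. Thus $g$ takes a single value $\kappa$ on all circuits, and hence on $Q$. Now (3) gives $f=e-\kappa$ on the circuits of $F$, and hence on $F$. So the equation holds on $F\times Q$. □

In view of (2), this also proves $\dim(DTSPMS_{n,s})=2\dim(PATSP_n)$ for $n\ge2$ and $s\ge2$. For $n\ge5$, this equality is Proposition A.3 of [3].

The derivation of (2), and the idea of producing consistent couples by displacing items in the reverse circuit, are taken from [3]. Determining the equations of a face, rather than an affine basis, is the standard indirect method for facets; see *e.g.*, [5]. The new ingredient is Proposition 2.1.

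The earlier theorem of Borne, Grappe and Lacroix [2] is the counterpart of Theorem 2.2 for the projections of both polytopes onto the arc variables. Our argument proves it too. One simply omits $y$ and $\beta$ throughout, which is possible because the auxiliary function $h$ of the Appendix involves arc variables only.

## 3. Concluding remarks

The stacks enter the proof only through Remark 1.1 and the symmetry of consistency. Suppose that each class may contain at most $q$ items, where $(s-1)q\ge n-1$. Then Remark 1.1 still holds, since the relocated item takes one stack and the other items fit in the remaining ones. Under this condition, Theorem 2.2 therefore extends to the convex hull of the couples which are feasible with capacity $q$. The argument does not cover tighter capacities, such as the two stacks of capacity $n/2$ used in the experiments of [3].

## Appendix

**Proof of Proposition 2.1.** Any two circuits are linked by a sequence of exchanges of consecutive items. So we fix two distinct items $i$ and $j$, and show that exchanging them, when they are consecutive, never changes $g$.

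A *pattern* is an ordering of the other $n-2$ items and of one extra symbol $*$, with $0$ added at both ends. Given a pattern $W$, let $W_{ij}$ and $W_{ji}$ be the circuits obtained by replacing $*$ with $i,j$ and with $j,i$, respectively. Call $W$ *balanced* if $g(W_{ij})=g(W_{ji})$. We must prove that every pattern is balanced.

Let $U=V\setminus\{i,j\}$. For $u,v\in U$, set

$$\lambda_u=\alpha_{ui}-\alpha_{uj}+\alpha_{ij}-\alpha_{ji}+\beta_{ij}-\beta_{ji},\qquad \mu_v=\alpha_{jv}-\alpha_{iv},$$

and define the linear function

$$h(x,y)=\sum_{u\in U}\lambda_u\,(x_{ui}+x_{uj})+\sum_{v\in U}\mu_v\,(x_{iv}+x_{jv}).$$

Suppose that $u,*,v$ are consecutive in a pattern $W$. Passing from $W_{ij}$ to $W_{ji}$ replaces the arcs $(u,i),(i,j),(j,v)$ with $(u,j),(j,i),(i,v)$, and changes the relative order of $i$ and $j$ only. Moreover, both circuits enter $\{i,j\}$ once, from $u$, and leave it once, towards $v$. Therefore

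$$g(W_{ij})-g(W_{ji})=\lambda_u+\mu_v=h(W_{ij})=h(W_{ji}). \tag{4}$$

**Claim A.1.** *Some pattern is balanced, and $h$ vanishes on $F$.*

**Proof.** Let $C$ be any circuit of $F$. Form a pattern $W$ from $C$ by deleting $j$ and replacing $i$ with $*$. Both $W_{ij}$ and $W_{ji}$ arise from $C$ by relocating $j$, so $W$ is balanced. Likewise, the pattern $W'$ formed by deleting $i$ and replacing $j$ with $*$ is balanced.

If an arc of $C$ joins $i$ and $j$, then $C$ is $W_{ij}$ or $W_{ji}$, and $h(C)=0$ by (4). Otherwise, $C$ contains paths $u,i,v$ and $u',j,v'$, with $u,v,u',v'\in U$ not necessarily distinct. Then

$$h(C)=(\lambda_u+\mu_v)+(\lambda_{u'}+\mu_{v'}),$$

and both terms are zero, by (4) applied to $W$ and to $W'$. □

By Remark 1.2, the set of zeros of $h$ in $PATSP_n$ is either the whole polytope or $F$. In the first case, every pattern is balanced by (4).

In the second case, let $W$ be a balanced pattern. By (4), $h$ vanishes at $W_{ij}$ and $W_{ji}$, so both circuits belong to $F$. Let $Z$ be obtained from $W$ by exchanging two consecutive symbols other than $0$. At least one of these symbols is an item, and relocating it turns $W_{ij}$ into $Z_{ij}$ and $W_{ji}$ into $Z_{ji}$. Hence

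$$g(Z_{ij})=g(W_{ij})=g(W_{ji})=g(Z_{ji}),$$

that is, $Z$ is balanced. Such exchanges link all the patterns, and one pattern is balanced by Claim A.1. So they all are. □

## References

[1] H.L. Petersen, O.B.G. Madsen, The double travelling salesman problem with multiple stacks—formulation and heuristic solution approaches, European J. Oper. Res. 198 (1) (2009) 139–147.

[2] S. Borne, R. Grappe, M. Lacroix, The uncapacitated asymmetric traveling salesman problem with multiple stacks, in: Combinatorial Optimization (ISCO 2012), Lecture Notes in Computer Science, vol. 7422, Springer, 2012, pp. 105–116.

[3] M. Barbato, R. Grappe, M. Lacroix, R. Wolfler Calvo, Polyhedral results and a branch-and-cut algorithm for the double traveling salesman problem with multiple stacks, Discrete Optim. 21 (2016) 25–41.

[4] M. Barbato, R. Grappe, M. Lacroix, R. Wolfler Calvo, A set covering approach for the double traveling salesman problem with multiple stacks, in: Combinatorial Optimization (ISCO 2016), Lecture Notes in Computer Science, Springer, 2016, pp. 260–272.

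[5] G.L. Nemhauser, L.A. Wolsey, Integer and Combinatorial Optimization, Wiley, New York, 1988.
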